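# A Gibbs Phenomenon for Implicit Neural Representations Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** One motivation for implicit neural representations (INRs) in Fourier imaging is to avoid the ringing of a truncated Fourier series. We ask whether the INR of least weight decay that fits the low-pass samples of a discontinuous image avoids it. For wide ReLU networks with a fixed Fourier features layer, it does not. When the edges are zero sets of generic combinations of the features, we find the exact asymptotic cost of a single hidden-layer fit. At the points that determine this cost, all minimizers converge after rescaling to one explicit linear spline. The spline overshoots by $2G/\pi-1/2\approx 8.31\%$ of the jump, where $G$ is Catalan's constant. The classical Gibbs overshoot is $8.95\%$. We also prove that ringing persists at every analytic edge in two dimensions, and, for deeper networks, at every smooth edge in any dimension, uniformly in the depth. At depth $L\ge3$, reducing the overshoot to $\varepsilon$ multiplies the weight decay by $(\Theta(1/\varepsilon))^{1/L}$.

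## 1 Introduction

In magnetic resonance imaging and related problems, an image with sharp edges must be estimated from its low frequencies. Setting the missing frequencies to zero produces Gibbs ringing: the estimate overshoots each jump by about $8.95\%$, however many samples are taken. An INR instead models the image as a neural network of the spatial coordinates, and so extrapolates the spectrum.

Najaf and Ongie [1] developed a sampling theory for this approach. They study the ReLU INR with Fourier features that has least generalized weight decay among those fitting the data, and prove exact recovery of certain images realized by narrow networks. Such images are continuous. On discontinuous phantoms, their experiments show some ringing for shallow INRs and less for deep ones, and they suggest that depth may create a bias towards piecewise constant images.

This leads to our question: *does minimizing weight decay remove the Gibbs phenomenon, and if not, what replaces the Gibbs constant?*

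We prove three theorems. First, for shallow INRs and generic edges defined by the features, we identify a limiting edge profile whose overshoot is $2G/\pi-1/2$. The profile does not depend on the dimension, the number of features, or the norm used on the inner weights. Second, we show that no depth removes the overshoot, and we determine the order of the cost of suppressing it. Third, we prove that shallow INRs ring at arbitrary analytic edges in the plane. There the optimal cost can grow faster than the cutoff frequency, and a different argument is needed.

### 1.1 Related Work

The architecture is due to Tancik et al. [2], and the training problem and its convex form are taken from [1]. Piecewise constant images whose edges are zero sets of trigonometric polynomials were studied by Ongie and Jacob [3], who recover them from finitely many samples by annihilating filters.

For shallow univariate networks, weight decay corresponds to second-order total variation [4]. The multivariate description uses the Radon transform [5], and Lemma 3 below comes from that work. For deep networks we use the standard comparison between weight decay and the product of layer norms [6]. Ongie and Parhi [7] study the resulting quasi-norms and separate the function spaces of depths two and three.

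Approximation theory shows that deep networks *can* represent jumps efficiently [8], and Davis, Motamed and Runborg [9] construct Fourier residual networks that approximate a step with no overshoot. These results do not say which network a regularizer selects. Gibbs phenomena are known for Fourier series [10], spline projections [11] and best $L^q$ approximation by finite elements [12]. To our knowledge, none has been established for weight decay minimizers.

Several of our tools are classical. The extremal measure in Lemma 1 is the one in the Riesz–Boas interpolation formula [13, Ch. 11], and is a minimal extrapolation in Beurling's sense [14]. The sign test in Lemma 5 is a local form of a device from Markov's moment problem [15]. Lemma 6 separates branches of a curve by derivatives, as in Thom's lemma [16].

## 2 Problem formulation

Let $f$ be a bounded function on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and put
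$$\Omega_K=\{k\in\mathbb Z^d:\|k\|_\infty\le K\},\qquad \omega=2\pi K.$$
We call $g$ an *interpolant* of $f$ if their Fourier coefficients agree on $\Omega_K$. As in [1], we consider
$$\min_\theta R(\theta)\quad\text{s.t.}\quad f_\theta\text{ is an interpolant of }f.\tag{1}$$
For a binary image $f=1_U$, we measure ringing by the *overshoot*
$$\operatorname{ov}(g)=\max_x\operatorname{dist}(g(x),[0,1]).$$

### 2.1 INR Architectures

Fix $K_0\ge1$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $\Omega_{K_0}$, with the $L^2$ norm $\|\cdot\|$ and dimension $D=(2K_0+1)^d$. The Fourier features $\gamma$ form an orthonormal basis of $\mathcal T$, so we identify a weight vector $w$ with $w^\top\gamma\in\mathcal T$.

A *shallow* INR, of depth $L=2$ and width $W$, is
$$f_\theta=\sum_{i=1}^W a_i[\tau_i]_+,\qquad \tau_i\in\mathcal T.$$
An INR of depth $L\ge3$ applies $L$ affine maps to $\gamma(x)$, with ReLUs between them.

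### 2.2 Weight Decay Regularization

For shallow INRs, let $R(\theta)=\frac12\sum_i(a_i^2+\eta(\tau_i)^2)$. We assume that $\eta$ is continuous, positively 1-homogeneous, and positive away from $0$. Standard weight decay is the case $\eta=\|\cdot\|$. Define
$$\|g\|_\eta=\inf\Big\{\int\eta\,d|\mu| : g=\int_{\mathcal T}[p]_+\,d\mu(p)\Big\},$$
and write $\|g\|_V$ in the standard case. These norms are all equivalent, and they control $\|g\|_\infty$ and $\operatorname{Lip}(g)$. By [1, Lemmas 1 and 2], for any data and any $W\ge|\Omega_K|$, problem (1) has a minimizer, and its value is the least $\|g\|_\eta$ among interpolants.

For $L\ge3$, let $R(\theta)$ be half the sum of squares of all weights and biases. At every depth, $R^*_{K,L}$ denotes the infimum of (1) over all widths. The AM–GM inequality, applied to the Frobenius norms of the layers, gives
$$\operatorname{Lip}(f_\theta)\le C\,(2R(\theta)/L)^{L/2}.\tag{2}$$

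Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$, $K_0$ and $\eta$. They never depend on $K$, the depth or the width.

## 3 Theory

We first solve the problem for a single straight edge at scale $1/\omega$, and then turn to images. All proofs are in the Appendix.

### 3.1 The Cheapest Edge Profile

Let $H=1_{(0,\infty)}$, and use the Fourier transform $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$. A bounded continuous function $P$ on $\mathbb R$ *matches* $H$ if the Fourier transform of $P-H$ vanishes on $(-1,1)$.

Put $t_j=(j+\frac12)\pi$ for $j\in\mathbb Z$. Let $P_\star$ be the linear spline with knots $t_j$ that satisfies $P_\star(t)+P_\star(-t)=1$ and has slope
$$s_m=\sum_{j\ge m}(-1)^jt_j^{-2}\quad\text{on }(t_{m-1},t_m),\qquad m\ge0.$$
The slopes alternate in sign and decrease in modulus. Hence, with Catalan's constant $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$,
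$$\max P_\star=P_\star(\pi/2)=\frac12+\frac{2G}{\pi}=1.08312\ldots$$

**Lemma 1.**

(a) *The spline $P_\star$ matches $H$. Every $P$ matching $H$ has $\|P''\|_{TV}\ge1$, with equality exactly when $P=P_\star$.*

(b) *For each $\delta>0$ there is a function $P(t)=\int[t-s]_+\,d\rho(s)$ matching $H$ such that $\rho$ and $P-H$ decrease rapidly, $\|\rho\|_{TV}\le1+\delta$, and $\operatorname{ov}(P)\le\operatorname{ov}(P_\star)+\delta$.*

### 3.2 The Gibbs Constant of Shallow INRs

Call $\tau\in\mathcal T$ *rigid* if its zero set $Z(\tau)$ is nonempty, $\nabla\tau\ne0$ on $Z(\tau)$, and only multiples of $\tau$ in $\mathcal T$ vanish on a subset of $Z(\tau)$ of positive surface measure.

**Lemma 2.** *If $d\ge2$, almost every $\tau\in\mathcal T$ that changes sign is rigid.*

**Theorem 1** (Shallow INR, generic algebraic edges, $d\ge2$). *Let $f=f_0+\sum_{i=1}^s a_i1_{\{\tau_i>0\}}$, where $f_0$ is smooth, $a_i\neq0$, and the $\tau_i$ are rigid and pairwise non-proportional. Put $m_i=\min_{Z(\tau_i)}\|\nabla\tau_i\|_\infty$. Let $g_K$ be any interpolants with $\|g_K\|_\eta\le R^*_{K,2}+o(K)$, for example minimizers of (1) with $W\ge|\Omega_K|$.*

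(a) *The optimal cost satisfies*
$$\lim_{K\to\infty}\frac{R^*_{K,2}}{\omega}=\mathcal E:=\sum_{i=1}^s\frac{|a_i|\min\{\eta(\tau_i),\eta(-\tau_i)\}}{m_i}.$$

(b) *If $y\in Z(\tau_i)$ attains $m_i$ and lies on no other $Z(\tau_j)$, then, locally uniformly in $z\in\mathbb R^d$,*
$$g_K(y+z/\omega)\longrightarrow f(y)+a_i\,P_\star\big(\nabla\tau_i(y)\cdot z/m_i\big).$$

(c) *If $f=1_{\{\tau>0\}}$ with $\tau$ rigid, then*
$$\liminf_{K\to\infty}\operatorname{ov}(g_K)\ge\frac{2G}{\pi}-\frac12,$$
*with equality for some such sequence $g_K$.*

The edges may cross, and the jumps may have either sign. These images might seem ideally suited to the architecture, since $1_{\{\tau>0\}}$ is an $L^2$ limit of the width-two networks $([\tau+\delta]_+-[\tau]_+)/\delta$. Even so, weight decay retains more than nine tenths of the classical overshoot.

### 3.3 Ringing at Every Depth

From now on $f=1_U$, where $U$ is a smooth domain in $\mathbb T^d$, not necessarily connected, with boundary $\Sigma\ne\emptyset$.

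**Theorem 2** (Deep INR, smooth edges, $d\ge1$). *There are $c,C>0$ such that the following hold for all $L\ge3$ and $K\ge C$.*

(a) $cK\le(2R^*_{K,L}/L)^{L/2}\le CK$.

(b) *Every interpolating INR of depth $L$ satisfies*
$$\operatorname{ov}(f_\theta)+\frac1K\ \ge\ c\left(\frac{R^*_{K,L}}{R(\theta)}\right)^{L}.\tag{3}$$

(c) *For each $\varepsilon\in[1/K,1]$, some interpolating INR of depth $L$ has $\operatorname{ov}(f_\theta)\le\varepsilon$ and $R(\theta)\le(C/\varepsilon)^{1/L}R^*_{K,L}$.*

For large $K$, all sufficiently wide minimizers therefore overshoot by at least $c/2$, even if the depth grows with $K$. What depth changes is how strongly the penalty resists a sharp edge. A factor of $100$ in $1/\varepsilon$ changes $\varepsilon^{-1/L}$ by a factor of $4.64$ at depth $3$, but only $1.26$ at depth $20$.

For shallow networks, edges outside the feature space are more expensive, and the Lipschitz bound (2) is too weak to give a fixed overshoot. Nevertheless, (3) remains true.

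**Theorem 3** (Shallow INR, analytic edges, $d=2$). *Suppose $\Sigma\subset\mathbb T^2$ is real analytic.*

(a) *For large $K$, every interpolating shallow INR satisfies (3) with $L=2$. In particular, minimizers of (1) with $W\ge|\Omega_K|$ have overshoot bounded away from zero.*

(b) *If no nonzero element of $\mathcal T$ vanishes identically on a certain component of $\Sigma$, then $R^*_{K,2}\gtrsim K^{1+1/(D-1)}$.*

The proof compares $R^*_{K,2}/K$ with the cost of covering $\Sigma$ by zero sets of features to accuracy $1/K$. A cover yields an interpolant. Conversely, a dual measure shows that an interpolant with overshoot $\varepsilon\ge1/K$ costs at least $c\,\varepsilon^{-1/2}$ times as much.

## 4 Conclusions

Minimizing weight decay has its own Gibbs phenomenon. In the setting of Theorem 1 the sine integral is replaced by a linear spline, and the Wilbraham–Gibbs constant by Catalan's constant. Depth makes ringing cheap to suppress, but the minimizer still rings.

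Our results concern global minimizers of the constrained problem, with $K_0$ fixed and $K$ large. They do not contradict the experiments in [1], which use gradient training on a discretized, penalized problem.

Three cases remain open. We have not identified the limiting overshoot for $L\ge3$, where our lower bound depends on the image. Theorem 3 is limited to analytic curves in the plane. Finally, the two modified penalties of [1] vanish on nonpositive polynomials, so our assumption on $\eta$ excludes them.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

(a) We have $P_\star''=-\sum_j(-1)^jt_j^{-2}\delta_{t_j}$, which has total variation $\sum_j t_j^{-2}=1$. The Fourier series of the triangle wave gives
$$\widehat{P_\star''}(\xi)=2i\sum_{j\ge0}(-1)^jt_j^{-2}\sin(t_j\xi)=i\xi,\qquad|\xi|\le1.$$
Thus the integrable function $P_\star'$ has Fourier transform $1$ on $[-1,1]$. In particular $P_\star-H\to0$ at $\pm\infty$, and the alternating slopes give $|P_\star-H|\lesssim(1+t^2)^{-1}$. Since $i\xi\,\widehat{(P_\star-H)}=\widehat{P_\star'}-1$, the spline matches $H$.

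Suppose $P$ matches $H$ and $P''$ is a finite measure. By continuity, $\widehat{P''}(\xi)=i\xi$ on $[-1,1]$. Taking $\xi=1$ gives $\int\sin t\,dP''=-1$, so $\|P''\|_{TV}\ge1$.

Equality forces $P''$ to be supported on $\{t_j\}$. Then $\widehat{P''}(\xi+2)=-\widehat{P''}(\xi)$, which determines $P''=P_\star''$. So $P-P_\star$ is affine with no spectrum at $0$, and hence vanishes.

(b) Choose an even Schwartz function $b$ with $b(0)=1$ and with $\hat b\ge0$ supported in $[-1,1]$. Then $|b|\le1$. For $0<\alpha<1/2$, the measure $\rho=b(\alpha\,\cdot)P_\star''$ decreases rapidly and has total variation at most $1$. Its Fourier transform is a symmetric average of translates of $\widehat{P_\star''}$, so it equals $i\xi$ for $|\xi|\le1-\alpha$.

In particular, $\int d\rho=0$ and $\int s\,d\rho=-1$. For $P(t)=\int[t-s]_+d\rho(s)$, it follows that $P-H$ decreases rapidly and has no spectrum in $(\alpha-1,1-\alpha)$. Fourier inversion gives
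$$\|P-P_\star\|_\infty\le\frac1{2\pi}\|\rho-P_\star''\|_{TV}\int_{|\xi|\ge1/2}\xi^{-2}d\xi,$$
which tends to $0$ with $\alpha$. For small $\alpha$, the function $P(t/(1-\alpha))$ has the required properties. ∎

### A.2 Proof of Lemma 2

Sard's theorem, applied while varying the constant term, shows that almost every $\tau$ has no critical zero. Put $z_j=e^{2\pi ix_j}$. Multiplication by $(z_1\cdots z_d)^{K_0}$ identifies $\mathcal T$ with a real form of the space of polynomials of degree at most $2K_0$ in each variable. Since $d\ge2$, Bertini's theorem shows that almost every $\tau$ gives an irreducible polynomial of full degree in each variable.

Suppose $p\in\mathcal T$ vanishes on a subset of $Z(\tau)$ of positive measure. By analyticity it vanishes on an open piece of $Z(\tau)$, and so on an open piece of the complexification. Irreducibility and the Nullstellensatz show that $\tau$ divides $p$. The degrees force the quotient to be constant. ∎

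### A.3 Three Auxiliary Lemmas

The first two lemmas construct interpolants.

**Lemma 3.** *If $F\in C^\infty(\mathbb R^m)$ is supported in $\{|z|\le B\}$ and $p^1,\dots,p^m\in\mathcal T$, then*
$$\|F(p^1,\dots,p^m)\|_V\le C_{m,B}\|F\|_{C^{m+2}}\Big(1+\sum_i\|p^i\|\Big).$$
*In particular, $\|g\|_V\lesssim\|g\|_{C^{2d+2}}$ for smooth $g$ on $\mathbb T^d$.*

*Proof.* For odd $m$, inversion of the Radon transform $\mathcal R$ and two integrations by parts give
$$F(z)=c_m\int_{S^{m-1}}\int_{-B}^B\partial_b^{m+1}\mathcal RF(e,b)\,[e\cdot z-b]_+\,db\,de.$$
Substitute $z=(p^1,\dots,p^m)$. For even $m$, first multiply $F$ by a cutoff in one extra variable, and set that variable to $0$. For the last claim, extend $g$ from the embedded torus $\{(\cos2\pi x_j,\sin2\pi x_j)_j\}\subset\mathbb R^{2d}$. ∎

**Lemma 4.** *Let $\phi$ be smooth and $A>0$, with $A\|\nabla\phi\|_\infty>1$ at each point of $Z(\phi)$. Let $P$ match $H$, with $|P-H|\le C_N(1+|t|)^{-N}$ for all $N$. Then $P(A\omega\phi)-r$ interpolates $1_{\{\phi>0\}}$ for some $r$ with $\|r\|_V\le CK^{-2}$. The constant depends on $P$ only through the $C_N$.*

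*Proof.* Put $E=P-H$, and let $r$ be the projection of $E(A\omega\phi)$ onto the frequencies in $\Omega_K$. By Lemma 3, it suffices to show that its coefficients are $O(K^{-N})$ for every $N$.

Choose a cutoff $\chi$ equal to $1$ near $Z(\phi)$, with $A\|\nabla\phi\|_\infty\ge1+c$ on its support. The function $(1-\chi)E(A\omega\phi)$ is uniformly $O(K^{-N})$. Since $\phi$ is a submersion on $\operatorname{supp}\chi$, Parseval's identity expresses the $k$th coefficient of $\chi E(A\omega\phi)$ as
$$\frac1{2\pi}\int_{|\xi|\ge1}\hat E(\xi)\int\chi(x)\exp\Big(i\omega\xi\Big(A\phi(x)-\frac{k\cdot x}{K\xi}\Big)\Big)dx\,d\xi.$$
For $k\in\Omega_K$, the gradient $A\nabla\phi-k/(K\xi)$ has norm at least $c$. Repeated integration by parts bounds the inner integral by $O((\omega|\xi|)^{-N})$. ∎

Expanding in Fourier series shows that every bounded interpolant $g$ of $f$ satisfies
$$\int_{\mathbb R^d}(g-f)(y+z/\omega)\,\varphi(z)\,dz=0\tag{4}$$
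for all $y$ and all Schwartz $\varphi$ with spectrum in $[-1,1]^d$. The next lemma uses (4) to show that a small overshoot forces a sharp edge.

**Lemma 5.** *Let $K$ be large, let $g$ be a Lipschitz interpolant of $f=1_U$, and put $\kappa=\operatorname{ov}(g)+1/K$. For each $y\in\Sigma$,*
$$\int_{|x-y|\le1/K}|g-f|\operatorname{dist}(x,\Sigma)\,dx\lesssim\kappa K^{-d-1}.\tag{5}$$
*Moreover, $\operatorname{Lip}(g)\gtrsim K\max\{1,\kappa^{-1/2}\}$.*

*Proof.* Fix an even Schwartz function $\varphi\ge0$ with spectrum in $[-1,1]^d$ and with $\varphi\ge1$ on $\{|z|\le2\pi\}$. Let $\mathbf n$ be the inner normal at $y$. Let $t(z)$ be $\omega$ times the signed distance from $y+z/\omega$ to $\Sigma$, taken positive in $U$. Then $|t(z)-\mathbf n\cdot z|\lesssim|z|^2/K$ for all $z$.

Checking each sign of $t$ gives, at the point $y+z/\omega$,
$$|f-g|\,|t|\le(f-g)\,t+2\operatorname{ov}(g)|t|.$$
Integrate against $\varphi$, and apply (4) to $(\mathbf n\cdot z)\varphi$. Since $|f-g|\le1+\operatorname{ov}(g)$, we obtain $\int|f-g||t|\varphi\lesssim\kappa$. This proves (5).

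Put $M=\operatorname{Lip}(g)$. The function $(\mathbf n\cdot z)\varphi$ has mean zero, so its integral against $g(y+z/\omega)$ is $O(M/K)$. Its integral against $f(y+z/\omega)$ tends to $\int[\mathbf n\cdot z]_+\varphi>0$. Thus (4) gives $M\gtrsim K$.

Finally, on each normal to $\Sigma$, the values of $|g-f|$ at signed distances $\pm v$ sum to at least $1-2Mv$. Integrating over $0<v<c/M$ bounds the left side of (5) below by $cK^{1-d}M^{-2}$. Hence $M\gtrsim K\kappa^{-1/2}$. ∎

## Appendix B. Proofs of the Ringing Theorems

### B.1 Proof of Theorem 1

Normalize $\|\tau_i\|=1$. For the upper bound we may assume $\eta(\tau_i)\le\eta(-\tau_i)$, since $1_{\{\tau_i>0\}}=1-1_{\{-\tau_i>0\}}$ almost everywhere.

**Upper bound.** Take $P$ and $\rho$ from Lemma 1(b), and fix $A_i>1/m_i$. By dominated convergence,
$$\omega^{-1}\|P(A_i\omega\tau_i)\|_\eta\le\int\eta(A_i\tau_i-s/\omega)\,d|\rho|(s)\le(1+\delta)A_i\eta(\tau_i)+o(1).$$
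By Lemma 4, the function $f_0+\sum_i a_iP(A_i\omega\tau_i)$ becomes an interpolant after a correction of norm $o(1)$. Also $\|f_0\|_\eta<\infty$ by Lemma 3. Letting $\delta\to0$ and $A_i\to1/m_i$ gives $\limsup R^*_{K,2}/\omega\le\mathcal E$.

**The limiting measure.** Write $g_K=\int[p]_+d\mu_K(p)$, where $\mu_K$ is a measure on the unit sphere of $\mathcal T$ with $\int\eta\,d|\mu_K|=R^*_{K,2}+o(K)$. Every subsequence has a further subsequence along which $\nu_K=|\mu_K|/\omega$ converges weakly to a measure $\nu$. Along it,
$$\lim R^*_{K,2}/\omega=\int\eta\,d\nu\le\mathcal E.\tag{6}$$

Call $y\in Z(\tau_i)$ *good* if it lies on no other $Z(\tau_j)$ and
$$\nu\{p\ne\pm\tau_i:p(y)=0\}=0.$$
By rigidity and Fubini's theorem, almost every point of $Z(\tau_i)$ is good.

**Rescaling at a good point.** Put $\tilde g_K(z)=g_K(y+z/\omega)$ and $e=\nabla\tau_i(y)/\|\nabla\tau_i(y)\|_\infty$. The $\tilde g_K$ are uniformly Lipschitz. Applying (4) at every center, with $\int\varphi=1$, shows that they are also uniformly bounded. Let $\tilde g$ be any locally uniform subsequential limit.

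Taylor's theorem gives
$$\tilde g_K(z)=\omega^{-1}\int[\omega p(y)+\nabla p(y)\cdot z]_+\,d\mu_K(p)+O(|z|^2/K).$$
On a fixed ball and for large $K$, the units outside $N_K=\{p:|p(y)|\le K^{-1/2}\}$ are affine in $z$.

Write $\nabla p(y)=\alpha(p)e+\beta(p)$ with $\beta(p)\perp e$. The sets $N_K$ are closed and decrease to $\{p:p(y)=0\}$. Since $y$ is good, weak convergence gives
$$\int_{N_K}|\beta|\,d\nu_K\to0,\qquad\limsup\int_{N_K}|\alpha|\,d\nu_K\le B_y:=\|\nabla\tau_i(y)\|_\infty\,\nu\{\pm\tau_i\}.$$
So, up to a locally uniform error $o(1)$, $\tilde g_K$ is an affine function plus $P_K(e\cdot z)$, where $\limsup\|P_K''\|_{TV}\le B_y$.

The derivatives of $\tilde g$ in directions orthogonal to $e$ are therefore constant. They vanish because $\tilde g$ is bounded. By lower semicontinuity of total variation,
$$\tilde g(z)=f(y)+a_iP(e\cdot z),\qquad|a_i|\,\|P''\|_{TV}\le B_y.\tag{7}$$

We claim that $P$ matches $H$. Passing to the limit in (4) shows that $(P-H)(e\cdot z)$ annihilates every Schwartz $\varphi$ with spectrum in $[-1,1]^d$. Let $\hat\psi\in C_c^\infty(-1,1)$. Since $\|e\|_\infty=1$, we can choose such a $\varphi$ with $\hat\varphi(\xi e)=\hat\psi(\xi)$. Its pushforward under $z\mapsto e\cdot z$ is $\psi$, so $\int(P-H)\psi=0$, as claimed.

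Lemma 1(a) and (7) now give $B_y\ge|a_i|$.

**Conclusion.** Good points are dense in $Z(\tau_i)$, so $\nu\{\pm\tau_i\}\ge|a_i|/m_i$. These atoms alone contribute at least $\mathcal E$ to $\int\eta\,d\nu$. Thus equality holds in (6), which proves (a).

Equality also forces $\nu\{\pm\tau_i\}=|a_i|/m_i$. Since $\eta>0$ on the sphere, $\nu$ has no other mass. Consequently *every* point lying on exactly one $Z(\tau_i)$ is good. At the point in (b) we have $B_y=|a_i|$, so $P=P_\star$ by Lemma 1(a). All subsequential limits agree, which proves (b).

Part (b) gives the inequality in (c). Equality holds for the interpolants constructed in the upper bound, if $\delta\to0$ and $A_1\to1/m_1$ slowly enough with $K$. ∎

### B.2 Proof of Theorem 2

Fix a smooth $\phi$ with $U=\{\phi>0\}$, $Z(\phi)=\Sigma$, and $\|\nabla\phi\|_\infty>1$ at each point of $\Sigma$. Fix a smooth nondecreasing function $h_0$ that vanishes on $(-\infty,-1]$ and satisfies $h_0(t)+h_0(-t)=1$. Let $\zeta$ be a real Schwartz function with $\hat\zeta=1$ on $[-1,1]$. For $M\ge1$, put
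$$E_M=h_0(M\cdot)-H,\qquad P_M=h_0(M\cdot)-\zeta*E_M.$$
Then $P_M$ matches $H$.

The function $E_M$ is odd, bounded by $1$, and supported in $[-1/M,1/M]$. Hence every Schwartz seminorm of $\zeta*E_M$ is $O(M^{-2})$, and
$$\operatorname{ov}(P_M)\lesssim M^{-2},\qquad P_M(t)=\int[t-s]_+P_M''(s)\,ds,\qquad\int(1+|s|)|P_M''(s)|\,ds\lesssim M.$$
By Lemma 4, $P_M(\omega\phi)-r$ is an interpolant with $\|r\|_V\lesssim K^{-2}$, uniformly in $M$.

We next pass to finite width. By Lemma 3, $\phi$ is a uniform limit of finite shallow networks $\tilde\phi$ of bounded cost. The integral for $P_M$ can be discretized with $\sum_j|c_j|(1+|s_j|)\lesssim M$. The least $V$-norm of a function with given samples is a norm on the finite-dimensional space of samples, and it is attained at finite width. So, for sufficiently fine approximations, there is a finite shallow network $\tilde r$ of cost $O(K^{-2})$ such that
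$$g=\sum_jc_j[\omega\tilde\phi-s_j]_+-[\tilde r]_++[-\tilde r]_+$$
is an interpolant with $\operatorname{ov}(g)\lesssim M^{-2}+K^{-2}$. Taking $M=C\varepsilon^{-1/2}$ gives $\operatorname{ov}(g)\le\varepsilon$ when $K$ is large and $\varepsilon\ge1/K$.

The function $g+1\ge0$ is a composition of two shallow networks without biases. The first maps $\gamma(x)$ to $(\omega\tilde\phi,1,\tilde r)$, and the second maps $\mathbb R^3$ to $\mathbb R$. After balancing their units, the products of their two Frobenius norms are $O(K)$ and $O(M)$. Multiplying the two middle matrices gives a network of depth three whose Frobenius norms have product at most $\Pi=CMK\ge1$.

Append $L-3$ scalar layers of weight $1$, rescale the layers to have equal norms, and add the output bias $-1$. The resulting network realizes $g$, and
$$R(\theta)\le\tfrac L2\Pi^{2/L}+\tfrac12,\qquad(2R(\theta)/L)^{L/2}\le\Pi(1+1/L)^{L/2}\lesssim K\varepsilon^{-1/2}.\tag{8}$$

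Conversely, (2) and Lemma 5 show that every interpolating network satisfies
$$(2R(\theta)/L)^{L/2}\gtrsim K\max\{1,(\operatorname{ov}(f_\theta)+1/K)^{-1/2}\}.\tag{9}$$
Part (a) follows from (9) and from (8) with $\varepsilon=1$. Comparing (9) and (8) with (a) gives (b) and (c). ∎

### B.3 Proof of Theorem 3

By equivalence of norms, we may work with $\|\cdot\|_V$.

Cover $\Sigma$ by the interiors of finitely many short arcs, called *charts*. After permuting and reflecting coordinates, a chart is a graph $\{(u,h(u)):u\in X\}$ with $U$ above it. We arrange that this description, with $h$ analytic, holds near the concentric interval $3X$. Write $x=(u,h(u)+v)$, and for $p\in\mathcal T$ put
$$p_k(u)=(\partial_2^kp)(u,h(u)).$$

All the $p_k$ lie in one finite-dimensional space $\mathcal A$ of analytic functions. By compactness, there is $n>2K_0$ such that $\sum_{j<n}|q^{(j)}(u)|$ is a norm on $\mathcal A$, uniformly in $u\in3X$. For $q\in\mathcal A$ and intervals $I\subset3X$, we have the following.

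- **(A1)** If $u\in3X$ and $\operatorname{dist}(u,I)\le|I|$, then
$$\sup_I|q|\asymp\frac1{|I|}\int_I|q|\asymp\sum_{j<n}|I|^j|q^{(j)}(u)|.$$
Also, $\sup_I|q^{(j)}|\le C_j|I|^{-j}\sup_I|q|$ for every $j$.
- **(A2)** Outside a subset of $I$ of measure $|I|/(2n)$, we have $|q|\ge c\sup_I|q|$.
- **(A3)** If $q\ne0$, then $q$ has $O(1)$ zeros in $3X$.

Indeed, after rescaling $I$ to unit length, $q$ equals its Taylor polynomial of degree $n-1$ up to a relative error $O(|I|)$ in each $C^j$ norm. For short intervals, (A1) and (A2) therefore follow from the same facts for polynomials. For the others, subdivide and use equivalence of norms on $\mathcal A$. Rolle's theorem gives (A3).

Let $\epsilon>0$ be a small length. We say that $p$ is *$B$-adapted to $(u,\ell)$* if $p_1(u)=1$ and
$$\ell^j|p_0^{(j)}(u)|\le B\epsilon,\qquad\ell^j|p_k^{(j)}(u)|\le B(1+|p_k(u)|)\qquad(0\le j<n,\ 1\le k<n).$$
Roughly, $Z(p)$ then stays within $\epsilon$ of $\Sigma$ for a length $\ell$. For example,
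$$\frac1{2\pi}\Big(\sin2\pi(x_2-h(u))-h'(u)\sin2\pi(x_1-u)\Big)\tag{10}$$
has norm $O(1)$ and is $1$-adapted to $(u,\ell)$ whenever $\ell\le c\sqrt\epsilon$.

We first build a short piece of edge from an adapted polynomial. The main point is to avoid contributions from other branches of $Z(p)$.

**Lemma 6.** *For each $B\ge1$ there are $c_B,C_B>0$ such that the following holds for small $\epsilon$. Let $p$ be $B$-adapted to $(u_0,\ell)$, where $[u_0-\ell,u_0+\ell]\subset3X$, $\ell\ge\sqrt\epsilon/B$ and $\|p\|\le B/\sqrt\epsilon$. If $\Psi$ is smooth and supported in $[-c_B,c_B]\times[-B,B]$, then*
$$\big\|\Psi\big((u-u_0)/\ell,\ v/\epsilon\big)\big\|_V\le C_B\|\Psi\|_{C^{n+4}}\,\|p\|/\epsilon.$$

*Proof.* Put $b_k=1+|p_k(u_0)|$. The following elements of $\mathcal T$ have norm at most $C_B\|p\|/\epsilon$:
$$z_*=\frac{\sin2\pi(x_1-u_0)}{2\pi\ell},\qquad z_0=\frac p\epsilon,\qquad z_k=\frac{\partial_2^kp-p_k(u_0)}{b_k}\quad(1\le k<n),$$
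$$z_n=2-\cos2\pi(x_1-u_0)-\cos2\pi(x_2-h(u_0)).$$
Choose, in this order, a small $\beta$ independent of $B$, a small $c_B$, a large $B'>B$, and a small upper bound for $\epsilon$. In the coordinates $(s,t)=((u-u_0)/\ell,v/\epsilon)$, let $Q=\{|s|\le2c_B,\ |t|\le B'\}$.

By (A1), the functions $p_0/\epsilon$ and $p_k/b_k$ have $C^{n+4}$ norm $O(B)$ in $s\in[-1,1]$. On $Q$ we therefore have $|p_k(u)-p_k(u_0)|\le\beta b_k/2$ for $1\le k<n$. Since $\epsilon\|p\|\le B\sqrt\epsilon$, we also have $|z_k|\le\beta$ on $Q$ for $1\le k\le n$. Furthermore,
$$z_0=p_0(u)/\epsilon+t\,p_1(u)+O(\epsilon\|p\|)\quad\text{in }C^{n+4}(Q).$$
So $(s,t)\mapsto(z_*,z_0)$ is a triangular map with bounded derivatives, whose diagonal derivatives lie in $[1/2,2]$. It is a diffeomorphism of $Q$ onto its image. Thus $\Psi=F_0(z_*,z_0)$ on $Q$, where $F_0$ is supported in the image of $\operatorname{supp}\Psi$ and $\|F_0\|_{C^{n+4}}\le C_B\|\Psi\|_{C^{n+4}}$.

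Let $\chi$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$F=F_0(z_*,z_0)\prod_{k=1}^n\chi(z_k/\beta).$$
This function on $\mathbb T^2$ equals $\Psi$ on $Q$. By Lemma 3, it remains to show that it vanishes outside $Q$.

Suppose $F(x)\ne0$. The conditions on $z_n$ and $z_*$ give $|s|\le c_B$ and $|v|\lesssim\sqrt\beta$. The remaining conditions give
$$|p(x)|\lesssim B\epsilon,\qquad|\partial_2^kp(x)-p_k(u)|\le3\beta b_k\quad(1\le k<n).$$
Put $Y(\lambda)=p(u,h(u)+\lambda v)$ and $\Delta=\sum_{1\le k<n}|Y^{(k)}(0)|$. Since $p_1(u)\ge1/2$ and $b_k\le2(1+|p_k(u)|)$, we have $\Delta\ge|v|/2$ and $\sum_k b_k|v|^k\lesssim\Delta$.

The function $\partial_2p(u,\cdot)$ solves a fixed linear differential equation of order $2K_0<n$. Hence $|Y^{(n)}|\lesssim|v|\Delta$ on $[0,1]$. On polynomials of degree less than $n$, the expression $\sum_{k<n}|Y^{(k)}(1)-Y^{(k)}(0)|$ is a norm modulo constants. Applying this to the Taylor polynomial of $Y$ gives
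$$\Delta\lesssim\sum_{0\le k<n}|Y^{(k)}(1)-Y^{(k)}(0)|+|v|\Delta\lesssim B\epsilon+\sqrt\beta\,\Delta.$$
For small $\beta$ we conclude that $|v|\lesssim B\epsilon$. Thus $x\in Q$ when $B'$ is large. ∎

Next we move adapted polynomials along the edge. List the functionals $p\mapsto p_k^{(j)}(u)$ for $0\le j,k<n$, together with the $D$ coordinates of $p$, as $\Lambda_1(u),\dots,\Lambda_N(u)$. The $D\times D$ minors of this list are analytic in $u$. Let $S$ be the finite set consisting of the endpoints of $X$ and the zeros in $X$ of all minors that do not vanish identically.

Bisect each gap of $S$. Divide each half, with endpoint $\bar u\in S$, into a *chain* of intervals $J$ whose lengths halve successively and which satisfy $\operatorname{dist}(J,\bar u)=|J|$. Each nontrivial minor is comparable to a power of $|u-\bar u|$ there. So its values at any two points of the concentric interval $2J$ are comparable, uniformly in $J$.

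**Lemma 7.** *If $u,u'\in2J$ and $p\in\mathcal T$, there is $\tilde p\in\mathcal T$ with $|\Lambda_\alpha(u')\tilde p|\asymp|\Lambda_\alpha(u)p|$ for every $\alpha$.*

*Proof.* For an $N\times D$ matrix $A$ of rank $D$ with rows $A_\alpha$, the Cauchy–Binet formula gives
$$\max_{q\ne0}\frac{|A_\alpha q|^2}{|Aq|^2}=\frac{\sum_{I\ni\alpha}\det(A_I)^2}{\sum_I\det(A_I)^2},\tag{11}$$
where $I$ ranges over sets of $D$ rows. Let $b_\alpha=|\Lambda_\alpha(u)p|$ when this is nonzero, and let $b_\alpha=\lambda>0$ otherwise. Let $A$ and $A'$ have rows $\Lambda_\alpha(u)/b_\alpha$ and $\Lambda_\alpha(u')/b_\alpha$.

If $\Lambda_\alpha(u)p\ne0$, testing with $q=p$ shows that (11) is at least $1/N$ for $A$. Corresponding minors are comparable, so it is at least $c$ for $A'$. On the Euclidean sphere $\{q:|A'q|=1\}$, a union bound now gives a point where all these rows have modulus at least $c'$. Every row has modulus at most $1$ there. Let $\lambda\to0$ and take a convergent subsequence, which exists because the list contains the coordinates. ∎

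**The covering cost.** For $\bar u\in S$, consider the linear system
$$p_1(\bar u)=1,\qquad|p_0^{(j)}(\bar u)|\le\epsilon\varrho^{-j}\quad(0\le j<n).\tag{12}$$
Hoffman's bound [17] implies that a solvable system $Ap\le b$ has a solution of norm at most $C_A\|[-b]_+\|$. So whenever (12) is solvable, it has a solution with $\|p\|\le C$, independently of $\epsilon$ and $\varrho$.

Fix a small $\varrho_0>0$, and let $\varrho_\epsilon(\bar u)$ be the largest $\varrho\le\varrho_0$ for which (12) is solvable. Call $\{|u-\bar u|\le3\varrho_\epsilon(\bar u)\}$ the *core* at $\bar u$. By (A1), the corresponding bounded solution, divided by $p_1(u)$, is $C$-adapted to $(u,\varrho_\epsilon(\bar u))$ at every point $u$ of the core.

An interval $J$ in a chain at $\bar u$ is *active* if $|J|>\varrho_\epsilon(\bar u)$. Define
$$e_\epsilon(J)=\sup\{\ell/\|p\|:\ u\in J,\ \ell\le|J|,\ p\text{ is $1$-adapted to }(u,\ell)\},$$
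$$w(J)=\frac{|J|}{e_\epsilon(J)},\qquad\mathcal C(\epsilon)=1+\sum_{\text{charts}}\ \sum_{J\text{ active}}w(J).$$
The function $\mathcal C$ is nonincreasing. By (10), $\varrho_\epsilon\gtrsim\sqrt\epsilon$ and $e_\epsilon(J)\gtrsim\sqrt\epsilon$ for active $J$. In particular, $\mathcal C(\epsilon)\lesssim\epsilon^{-1/2}$.

**Lemma 8.** *For large $K$, we have $R^*_{K,2}\lesssim K\,\mathcal C(1/\omega)$.*

*Proof.* Let $\phi$ be as in B.2. We first show that, for smooth $\psi$ supported in $[-2,2]$ and $\epsilon$ below a fixed $\epsilon_0$,
$$\|\psi(\phi/\epsilon)\|_V\lesssim\|\psi\|_{C^{n+4}}\,\mathcal C(\epsilon)/\epsilon.\tag{13}$$
Localize to the charts by a fixed partition of unity. In a chart, $\phi/v$ is smooth and positive. So the localized function has bounded derivatives in $(u,v/\epsilon)$ and is supported where $|v|\lesssim\epsilon$.

Localize further in $u$ to the cores and the doubles of the active intervals. These have bounded overlap, and overlapping ones have comparable lengths. Each cutoff can therefore be taken smooth at the scale of its interval.

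For active $J$, choose $p$ and $\ell$ attaining at least half of $e_\epsilon(J)$. Since $\|p\|\gtrsim1$ and $\ell\lesssim1$, we have $\ell\gtrsim\sqrt\epsilon$ and $\|p\|\lesssim\epsilon^{-1/2}$. At every $u'\in2J$, Lemma 7 supplies, after normalization, a polynomial that is $C$-adapted to $(u',\ell)$ and has norm comparable to $\|p\|$. Split the part over $2J$ smoothly into $O(|J|/\ell)$ pieces of length $c\ell$. By Lemma 6, their total cost is $O(w(J)/\epsilon)$. Each core costs $O(1/\epsilon)$ in the same way. This proves (13).

Now write the profile $P_1$ of B.2 as $h_0+h_1$, where $h_1$ is Schwartz. With $\chi$ as in Lemma 6, put
$$\psi_j(t)=h_0(t)-h_0(t/2)+h_1(2^jt)\big(\chi(t)-1_{\{j>0\}}\chi(2t)\big).$$
These functions are supported in $[-2,2]$ and are uniformly smooth. Choose $m$ with $\epsilon_0/2<2^m/\omega\le\epsilon_0$. By telescoping,
$$P_1(\omega\phi)=\sum_{j=0}^m\psi_j(2^{-j}\omega\phi)+h_0(2^{-m-1}\omega\phi)+h_1(\omega\phi)\big(1-\chi(2^{-m}\omega\phi)\big).$$
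The last two terms are bounded in $C^6$. By Lemma 3, (13) and the monotonicity of $\mathcal C$,
$$\|P_1(\omega\phi)\|_V\lesssim1+\sum_{j=0}^m2^{-j}\omega\,\mathcal C(2^j/\omega)\lesssim\omega\,\mathcal C(1/\omega).$$
Lemma 4 completes the proof. ∎

The lower bound uses the following dual measure.

**Lemma 9.** *There is $c_1>0$ such that each chart carries a measure $\sigma\ge0$, with constant density on each active interval and no other mass, satisfying*
$$\frac12\sum_{J\text{ active}}w(J)\le\|\sigma\|\le\sum_{J\text{ active}}w(J),\qquad\int_{\{|p_0|\le c_1\epsilon|p_1|\}}|p_1|\,d\sigma\lesssim\|p\|\quad(p\in\mathcal T).$$

*Proof.* Discard an active $J$ if a shorter active $J'$ in its chain satisfies
$$w(J)<\tfrac1{10}(|J'|/|J|)^{1/2}\,w(J').$$
This removes at most the fraction $\frac1{10}\sum_{i\ge1}2^{-i/2}<\frac12$ of the total weight. Give $\sigma$ density $1/e_\epsilon(J)$ on each remaining $J$.

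We may assume $p_1\not\equiv0$. By (A3), the set $\{|p_0|\le c_1\epsilon|p_1|\}$ is a union of $O(1)$ intervals. Fix one of them, $I$, and fix one chain.

Suppose $I'=I\cap J$ has positive length. By (A2), there is $u\in I'$ with $|p_k(u)|\ge c\sup_{I'}|p_k|$ for all $1\le k<n$. For small $c_1$, (A1) shows that $p/p_1(u)$ is $1$-adapted to $(u,c'|I'|)$. Hence $e_\epsilon(J)\gtrsim|I'|\sup_{I'}|p_1|/\|p\|$, and
$$\int_{I\cap J}|p_1|\,d\sigma\lesssim\|p\|.\tag{14}$$
This handles the $O(1)$ intervals $J$ that contain an endpoint of $I$ or are longer than $\varrho_0$.

Now let $J\subset I$ be active with $|J|\le\varrho_0$. By (A1),
$$|J|^j|p_0^{(j)}(\bar u)|\le Cc_1\epsilon\sup_J|p_1|\qquad(0\le j<n).$$
System (12) has no solution with $\varrho=|J|$, so $|p_1(\bar u)|\le Cc_1\sup_J|p_1|$. For small $c_1$, the constant term can therefore be dropped from (A1):
$$\frac1{|J|}\int_J|p_1|\asymp\sum_{1\le j<n}|J|^j|p_1^{(j)}(\bar u)|.$$
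If $J'$ and $J$ are two such intervals, neither discarded, with $|J'|<|J|$, it follows that
$$\int_{J'}|p_1|\,d\sigma\lesssim\frac{w(J')}{w(J)}\frac{|J'|}{|J|}\int_J|p_1|\,d\sigma\lesssim\Big(\frac{|J'|}{|J|}\Big)^{1/2}\int_J|p_1|\,d\sigma.$$
Their total contribution is thus bounded by a constant times that of the longest one, which (14) controls. ∎

**Proof of Theorem 3(a).** Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(t)=t$ for $|t|\le1/2$. For a measure $\sigma\ge0$ on a chart and a small $\delta>0$, define
$$Tg=\iint g(u,h(u)+\delta t)\,\psi''(t)\,dt\,d\sigma(u).$$
Then $Tf=-\|\sigma\|$. Expanding $p=p_0+\delta tp_1+O(\delta^2\|p\|)$ and integrating by parts twice gives
$$|T[p]_+|\lesssim\delta\int_{\{|p_0|\le\delta|p_1|\}}|p_1|\,d\sigma+\delta^2\|\sigma\|\,\|p\|.\tag{15}$$

Let $g=f_\theta$ be an interpolant, and put $\kappa=\operatorname{ov}(g)+1/K$. Take $\epsilon=1/\omega$, take $\sigma$ from Lemma 9, and set $\delta=C_1\sqrt\kappa/K$ with $C_1$ large. Inequality (3) is trivial unless $\kappa$ is small, so we may assume $\delta\le\min\{c_1\epsilon,1/(2K)\}$. Since $\|\sigma\|\lesssim\epsilon^{-1/2}$, (15) and Lemma 9 give
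$$|Tg|\lesssim\delta\|g\|_V.$$

An active interval $J$ has length $\gtrsim K^{-1/2}$. So the strip $\{u\in J,\ |v|\le\delta\}$ is covered by $O(K|J|)$ of the balls in (5). The density of $\sigma$ is constant on $J$, and $\psi''(v/\delta)$ vanishes for $|v|\le\delta/2$. Therefore
$$|T(g-f)|\lesssim\delta^{-2}\iint_{|v|\le\delta}|g-f|\,|v|\,dv\,d\sigma\lesssim\frac{\kappa\|\sigma\|}{(K\delta)^2}=\frac{\|\sigma\|}{C_1^2}.$$
For large $C_1$ we obtain $|Tg|\ge\|\sigma\|/2$, and so $\|g\|_V\gtrsim K\kappa^{-1/2}\|\sigma\|$.

Lemma 5 also gives $\|g\|_V\gtrsim K\kappa^{-1/2}$. Summing over the charts and applying Lemma 8,
$$R(\theta)\gtrsim\|g\|_V\gtrsim\kappa^{-1/2}K\,\mathcal C(1/\omega)\gtrsim\kappa^{-1/2}R^*_{K,2}.$$
This is (3) with $L=2$. ∎

**Proof of Theorem 3(b).** In a chart on the given component, $p\mapsto p_0$ is injective by analyticity. The Wronskian of the $D$ features is therefore nonzero on some compact subinterval $X'$, and there $\max_{j<D}|p_0^{(j)}(u)|\gtrsim\|p\|$.

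Split $X'$ into $O(1)$ intervals, on each of which one of these derivatives has modulus $\gtrsim\|p\|$. Recall the elementary sublevel estimate: if $|q^{(j)}|\ge1$ on an interval and $j\ge1$, then $|\{|q|\le\delta\}|\le C_j\delta^{1/j}$. It gives
$$\big|\{u\in X':|p_0|\le\delta|p_1|\}\big|\lesssim\delta^{1/(D-1)}\qquad(p\ne0).$$
With $\sigma$ equal to Lebesgue measure on $X'$, (15) yields $|Tg|\lesssim\delta^{1+1/(D-1)}\|g\|_V$ for every $g$.

Let $g$ be an interpolant. Normalize the function $\varphi$ of Lemma 5 to have integral $1$, and put $\bar g(x)=\int g(x+z/\omega)\varphi(z)\,dz$. Translation invariance gives $\|\bar g\|_V\le\|g\|_V$. By (4), $\bar g$ equals the same average of $f$, so
$$|\bar g-f|(x)\lesssim\big(K\operatorname{dist}(x,\Sigma)\big)^{-1}.$$
For $\delta=C_2/K$ with $C_2$ large, it follows that $|T\bar g|\ge\|\sigma\|/2$. Hence $\|g\|_V\gtrsim K^{1+1/(D-1)}$. ∎
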